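\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PP}[1]{\mathrm{Pr}\!\left\{#1\right\}}
\newcommand{\EE}[1]{\mathbb{E}\!\left[#1\right]}
\newcommand{\cR}{\mathcal R}
\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\Hn}{\mathcal H_0}
\newcommand{\eps}{\varepsilon}

\title{Simultaneous false discovery bounds along backward\\ interactive paths:
maximal inequalities and the constant $e^{\gamma}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{KR} bound the false discovery proportion (FDP) simultaneously along a path
of rejection sets that an analyst builds interactively, from beginning to end.
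Interactive procedures such as AdaPT and STAR build their paths in the other
direction, by peeling hypotheses away. We study how far the bounds extend to such
backward paths, when the null p-values are independent of each other and of the
non-nulls, and the analyst sees only side information, masks and the p-values
already removed. The underlying inequality of Ville fails in this setting. For the
largest product $Z^*$ of independent e-values along a backward path, we prove that
$\mathbb E[(Z^*)^r]\le e^{\gamma}/(1-r)$ for all $r\in(0,1)$, where $\gamma$ is
Euler's constant. No smaller constant works for all $r$, whereas the constant for
forward paths is $1$. The best constant in the analog of Doob's $L\log L$
inequality is also $e^\gamma$. At a single level,
$\Pr\{Z^*\ge1/\alpha\}\le 8.8\alpha$ for any number of hypotheses, and the best
constant here is at least $e^\gamma\approx1.78$. As a result, in an FDP bound with
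hypothesis-specific cutoffs, it suffices to add $2.18$ to $\log(1/\alpha)$, and no
universal correction below $\gamma$ is valid. The accumulation bound of Katsevich
and Ramdas can itself miss its nominal level on a backward path, but it always
holds at level $e\alpha$.
\end{abstract}

\noindent\textbf{Keywords:} false discovery proportion, post hoc confidence bounds,
interactive multiple testing, e-values, Ville's inequality, sharp maximal
inequalities.

\section{Introduction}

\subsection{Interactive paths and their direction}\label{sec:setting}

Suppose that hypotheses $j\in[n]$ come with p-values $p_j$, and write
$V(\cR)\equiv|\cR\cap\Hn|$ for the number of nulls in a rejection set $\cR$. Its
false discovery proportion is $V(\cR)/\max(1,|\cR|)$. In the simultaneous approach
of \citet{GS}, the scientist receives bounds for many sets at once and may choose
among them after seeing the data. \citet{KR} (KR) obtained closed form bounds
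$\overline V$ along a nested path $\cR_1\subseteq\dots\subseteq\cR_n$, for which
the \emph{failure probability}
\begin{equation}\label{eq:failure}
\PP{V(\cR_k)>\overline V(\cR_k)\text{ for some }k\in[n]}
\end{equation}
is at most $\alpha$. The set $\cR_k$ is formed from the first $k$ hypotheses in an
ordering $\pi(1),\dots,\pi(n)$.

The ordering may be chosen interactively. The analyst starts with side
information, a masked version $g_j(p_j)$ of each p-value, and possibly independent
randomization. A p-value is unmasked as soon as its hypothesis has been given a
position. The positions can be filled in two directions:
\begin{enumerate}
\item \emph{forward}: $\pi(k)$ is chosen from the initial information and
$p_{\pi(1)},\dots,p_{\pi(k-1)}$;
\item \emph{backward}: $\pi(k)$ is chosen from the initial information and
$p_{\pi(k+1)},\dots,p_{\pi(n)}$.
\end{enumerate}
Throughout, the side information is treated as fixed, and the null p-values are
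independent of each other and of the non-null p-values.

The interactive procedures for false discovery rate control, among them AdaPT
\citep{LF}, STAR \citep{STAR} and adaptive knockoffs \citep{RC}, work backward.
They discard unpromising hypotheses and learn from what they have discarded. KR's
interactive bounds (their Theorem~3) are for forward orderings, and KR anticipated
that the reversal would not affect the quality of the path. It can, as we show in
Section~\ref{sec:examples}. This raises the question of whether the bounds
survive in the backward direction.

\subsection{The price of working backward}

KR's proof attaches to each null an \emph{e-value}, a nonnegative variable $E_j$
with mean at most one. A bound can fail only if
\begin{equation}\label{eq:Zstar}
Z^*\equiv\max_{0\le k\le n}\ \prod_{i\le k}E_{\pi(i)}
\end{equation}
exceeds $1/\alpha$, where $E_j\equiv1$ for non-nulls. Along a forward ordering the
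products form a supermartingale. The inequality of \citet{Ville} then gives
$\Pr\{Z^*\ge1/\alpha\}\le\alpha$, and hence $\mathbb E[(Z^*)^r]\le1/(1-r)$ for
$r\in(0,1)$.

Along a backward ordering, each product in \eqref{eq:Zstar} still has mean at most
one, since its factors were selected without being seen. One might therefore
expect Ville's inequality to persist. We show that it does not, that the loss is
bounded by a universal factor, and that in the moment inequality this factor is
exactly $e^\gamma$. Table~\ref{tab:summary} gives an overview.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c}
inequality & forward & backward\\ \hline
$\mathbb E[(Z^*)^r]\le C/(1-r)$ for all $r\in(0,1)$ & $1$ & $e^\gamma$\\
$\mathbb E[Z^*]\le C\,(1+\sum_j\mathbb E[E_j\log E_j])$ if all $\mathbb E[E_j]=1$
 & at most $e/(e-1)$ & $e^\gamma$\\
$\Pr\{Z^*\ge1/\alpha\}\le C\alpha$ for all $\alpha\in(0,1)$ & $1$
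 & in $[e^\gamma,\,8.8]$
\end{tabular}
\caption{Best constants $C$ over all $n$, all independent e-values and all
orderings of each kind. The forward column is classical; the backward column is
proved here.}
\label{tab:summary}
\end{table}

The lower bounds come from one explicit analyst. She works with two-valued
e-values, of the kind that arise when hypotheses have different p-value cutoffs,
and picks the next hypothesis according to the length of the current run of small
p-values. The upper bounds show that, in the first two rows, no other e-values and
no other analyst can do more. They also give dimension-free FDP bounds along
backward paths.

We begin with two short examples (Section~\ref{sec:examples}).
Section~\ref{sec:main} states the results and outlines the main argument,
Section~\ref{sec:compare} relates them to earlier work, and
Section~\ref{sec:conclusion} concludes. The remaining proofs are in the
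supplement.

\section{An illustration with two examples}\label{sec:examples}

The first example shows why backward paths are worth having. A forward analyst can
learn only by putting hypotheses on the path, and they then count against every
later set.

\begin{proposition}\label{prop:power}
Take $K$ known groups of $m=\lfloor\sqrt K\rfloor$ hypotheses each. One group,
chosen uniformly at random, is non-null. Given this choice, the p-values are
independent, uniform on $[0,1/2]$ in that group and uniform on $[0,1]$ elsewhere.
Use the mask $\min(p,1-p)$ and the sets
$\cR_k=\{\pi(i):i\le k,\ p_{\pi(i)}\le1/2\}$. As $K\to\infty$:
\begin{enumerate}
\item for some backward ordering, with probability tending to one, some $\cR_k$
contains a fraction $1-o(1)$ of the non-nulls and no nulls;
\item for every forward ordering, with probability tending to one, every nonempty
$\cR_k$ has FDP at least $1-3K^{-1/4}$.
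\end{enumerate}
\end{proposition}

\begin{proof}
For part 1, remove $\lceil2\log_2K\rceil$ hypotheses from each group, and then
remove every group that has shown a p-value above $1/2$. The probability that some
null group survives is at most $1/K$.

For part 2, generate all p-values as nulls, choose a group independently, and
replace $p$ by $\min(p,1-p)$ in that group. The masks do not change, so the paths
built from the two data sets agree until they enter the chosen group. This happens
within $T=\lceil K^{3/4}\rceil$ steps with probability at most $T/K$. For the
all-null data, the first $T$ steps yield a $\mathrm{Bin}(T,1/2)$ number of
rejections. So with probability tending to one, $\cR_k$ contains only nulls for
$k\le T$, and at least $T/3$ nulls for $k>T$. There are only $m$ non-nulls.
\end{proof}

The second example shows that three e-values suffice to break Ville's inequality,
at any level $\alpha\in(0,1)$. Let $E_1\in\{0,2\}$, $E_2\in\{0,1/\alpha\}$ and
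$E_3\in\{1/2,1/\alpha\}$ be independent with mean one, so that
$\Pr\{E_3=1/\alpha\}=\alpha/(2-\alpha)$. Remove $E_1$ first. If it equals $0$, keep
$E_2$ until last, and otherwise keep $E_3$ until last. When $E_2=1/\alpha$, we have
$Z^*\ge1/\alpha$ in both cases, in the second because $E_1E_2E_3\ge1/\alpha$. We
also have $Z^*\ge1/\alpha$ when $(E_1,E_2,E_3)=(2,0,1/\alpha)$. Therefore
\[
\PP{Z^*\ge1/\alpha}\ \ge\ \alpha\left(1+\frac{1-\alpha}{2(2-\alpha)}\right)>\alpha .
\]
The analyst never learns anything about the masked variables. What she learns is
which of their outcomes would already produce a crossing further out, and she
arranges the rest of the path to catch other outcomes. The results below determine
how much this can gain when it is repeated over many hypotheses.

\section{Main results}\label{sec:main}

We first treat products of e-values and then turn to FDP bounds. One family of
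e-values appears in both parts. For $\theta>0$ and cutoffs
$\lambda_j\in(0,e^{-\theta})$, let
\begin{equation}\label{eq:twopoint}
E_j\equiv\exp\{\theta I(p_j\le\lambda_j)-w_jI(p_j>\lambda_j)\},
\qquad w_j\equiv\log\frac{1-\lambda_j}{1-\lambda_je^\theta}.
\end{equation}
The weight $w_j$ makes $\mathbb E[E_j]=1$ when $p_j$ is uniform.

\subsection{Maximal inequalities along backward paths}\label{sec:maximal}

In this subsection $p_1,\dots,p_n$ are arbitrary independent observations, and
$E_j\ge0$ is a function of $p_j$ with $\mathbb E[E_j]\le1$. A backward ordering
chooses $\pi(k)$ from $p_{\pi(k+1)},\dots,p_{\pi(n)}$ and independent
randomization. Masks will be handled by conditioning.

\begin{theorem}\label{thm:moment}
For every $n$ and every backward ordering, the following hold.
\begin{enumerate}
\item For all $r\in(0,1)$,
\[
\EE{(Z^*)^r}\le\frac{e^\gamma}{1-r}.
\]
\item If $\mathbb E[E_j]=1$ for all $j$, then
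\[
\EE{Z^*}\le e^\gamma\Big(1+\sum_{j=1}^n\EE{E_j\log E_j}\Big).
\]
\end{enumerate}
In neither part can $e^\gamma$ be replaced by a smaller universal constant, even
for e-values of the form \eqref{eq:twopoint} with uniform p-values.
\end{theorem}

Markov's inequality turns part 1 into a tail bound of order
$\alpha\log(1/\alpha)$. A separate argument removes the logarithm.

\begin{theorem}\label{thm:tail}
Let $C_0\equiv2/(3-4\log2)<8.8$.
\begin{enumerate}
\item For every $n$, every backward ordering and every $\alpha\in(0,1)$,
\[
\PP{Z^*\ge1/\alpha}\le C_0\,\alpha .
\]
\item For each $C<e^\gamma$ and all sufficiently small $\alpha$, there are finitely
many e-values of the form \eqref{eq:twopoint}, with uniform p-values, and a
backward ordering such that $\PP{Z^*>1/\alpha}>C\alpha$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:average}
We do not determine the best constant in Theorem~\ref{thm:tail}.
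Theorem~\ref{thm:moment} determines it on average over small levels. Indeed,
part~1 of that theorem can be rewritten as
\[
\int_0^1\frac{\PP{Z^*\ge1/\alpha}}{\alpha}\,(1-r)\alpha^{-r}\,d\alpha
\le\frac{e^\gamma-1+r}{r}.
\]
The weight $(1-r)\alpha^{-r}$ is a probability density that moves toward $\alpha=0$
as $r\to1$. The right side then tends to $e^\gamma$, and it is in this limit that
our examples approach equality.
\end{remark}

\subsection{FDP bounds along backward paths}

We return to the setting of Section~\ref{sec:setting}, and assume in addition that
the null p-values have non-decreasing densities.

\subsubsection{Hypothesis-specific cutoffs}

Let $\theta$ and the cutoffs $\lambda_j$ be fixed using side information. Use the
masks $g_j(p)=\min\{p/\lambda_j,(1-p)/(1-\lambda_j)\}$ and the sets
$\cR_k=\{\pi(i):i\le k,\ p_{\pi(i)}\le\lambda_{\pi(i)}\}$. For a correction
$\delta\ge0$, define
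\begin{equation}\label{eq:selbound}
\overline V^{\delta}_{\rm sel}(\cR_k)\equiv\left\lfloor\frac1\theta
\Big(\log\frac1\alpha+\delta+\sum_{i\le k}w_{\pi(i)}
I(p_{\pi(i)}>\lambda_{\pi(i)})\Big)\right\rfloor .
\end{equation}
Along forward orderings, Ville's inequality shows that $\delta=0$ is valid. If all
cutoffs equal $\lambda$, put $B=\lambda/(1-\lambda)$ and
$e^\theta=1+(1-\alpha^{B/a})/B$. Then $\overline V^0_{\rm sel}$ is the bound in
part~2 of KR's Theorem~3, with $p_*=\lambda$ and regularization $a>0$.

\begin{corollary}\label{cor:sel}
With $\delta=\log C_0<2.18$, the bound \eqref{eq:selbound} has failure probability
at most $\alpha$ along every backward ordering, for all $\alpha\in(0,1)$. If
$\delta<\gamma$, then for all sufficiently small $\alpha$ there are $n$, $\theta$,
cutoffs and a backward ordering for which its failure probability exceeds $\alpha$.
\end{corollary}

\begin{proof}
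Condition on the masks and the non-null p-values. The nulls remain independent,
and their non-decreasing densities give
$\Pr\{p_j\le\lambda_j\mid g_j(p_j)\}\le\lambda_j$. So \eqref{eq:twopoint} defines
e-values for the nulls; set $E_j=1$ for the non-nulls. Failure of
\eqref{eq:selbound} implies $Z^*>e^\delta/\alpha$, and is equivalent to it when all
hypotheses are null. Apply Theorem~\ref{thm:tail} at level $\alpha e^{-\delta}$,
taking $C=e^\delta$ in part 2.
\end{proof}

\subsubsection{A common accumulation function}

Let $h:[0,1]\to[0,B]$ be non-decreasing, with integral one and supremum $B$. The
STAR mask $g$ reveals the pair of points at which $\int_0^p(h(v)-1)\,dv$ takes its
observed value. It satisfies $\mathbb E[h(p)\mid g(p)]=1$ for uniform $p$, and
$\mathbb E[h(p)\mid g(p)]\ge1$ when $p$ has a non-decreasing density
\citep[Proposition~1 and Theorem~2]{STAR}. For $\cR_k=\{\pi(1),\dots,\pi(k)\}$ and
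$a>0$, the bound in part~1 of KR's Theorem~3 is
\begin{equation}\label{eq:accbound}
\overline V_{\rm acc}(\cR_k)\equiv
\Big\lfloor c(\alpha)\Big(a+\sum_{i\le k}h(p_{\pi(i)})\Big)\Big\rfloor,\qquad
c(\alpha)\equiv\frac{\log\alpha}{a\log\big(1-\frac{1-\alpha^{B/a}}B\big)} .
\end{equation}
All hypotheses share the same $h$, but given their masks the variables $h(p_j)$ can
have different distributions. A backward analyst can exploit this.

\begin{theorem}\label{thm:acc}
Consider the bound \eqref{eq:accbound} along backward orderings.
\begin{enumerate}
\item For all $\alpha\in(0,1)$, its failure probability is at most $e\alpha$.
\item If $h$ takes only the values $0$ and $B$, its failure probability is at most
$\alpha$. The same holds for $\overline V^0_{\rm sel}$ when all cutoffs are equal.
\item With $a=1$ and $B=2$, there are arbitrarily small $\alpha$ for which its
failure probability exceeds $\alpha$, for some three-valued $h$, some $n$ and some
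backward ordering of uniform null p-values.
\end{enumerate}
\end{theorem}

The excess in our example for part 3 is very small. Its role is to show that KR's
theorem becomes false if the direction of the ordering is simply reversed.

\subsection{Outline of the proof}\label{sec:outline}

We work in the setting of Section~\ref{sec:maximal} and index time by removals. Let
$j_t\equiv\pi(n+1-t)$, let $\M_t\equiv[n]\setminus\{j_1,\dots,j_t\}$, and let $\F_t$
be the analyst's information after $t$ removals. The event that $(j_1,\dots,j_t)$
takes a given value depends only on the randomization and on the observations with
those indices. Hence, \emph{given $\F_t$, the observations in $\M_t$ are
independent and have their original distributions}. Moreover, $j_{t+1}$ is
$\F_t$-measurable. Define
\begin{equation}\label{eq:lindley}
Z_t\equiv\prod_{j\in\M_t}E_j,\qquad Y_0\equiv1,\qquad
Y_t\equiv\max(1,Y_{t-1}E_{j_t}).
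\end{equation}
Then $Y_tZ_t=\max(Z_t,Y_{t-1}Z_{t-1})=\max_{t'\le t}Z_{t'}$, and in particular
$Z^*=Y_n$. The analyst thus steers an observable process $Y$, reflected at $1$, and
must use every e-value exactly once. The following lemma, proved in
Appendix~\ref{app:lemma}, limits what she can gain.

\begin{lemma}\label{lem:J}
Fix $r\in(0,1)$. There are a constant $0<K\le e^\gamma/(1-r)$ and continuous
functions $J,\Lambda$ on $[1,\infty)$, with $J(1)=1$, $|J(y)|=O(y^r)$ and
$0\le\Lambda\le1$, such that for all $y\ge1$ and $x\ge0$,
\begin{align}
J(\max(1,yx))&\ge J(y)\,x^r-\Lambda(y)(x-1),\label{eq:J1}\\
y^r&\le K\,(1-rJ(y)).\label{eq:J2}
\end{align}
\end{lemma}

\begin{proof}[Proof of the inequalities in Theorem~\ref{thm:moment}]
Adding $1-\mathbb E[E_j]$ to $E_j$ can only increase $Z^*$, so assume that all means
equal one. Write $\mu(\M)\equiv\prod_{j\in\M}\mathbb E[E_j^r]$. Take $y=Y_{t-1}$ and
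$x=E_{j_t}$ in \eqref{eq:J1}, multiply by the $\F_{t-1}$-measurable factor
$\mu(\M_t)$, and take expectations given $\F_{t-1}$. The term linear in $x-1$
vanishes, so $J(Y_t)\mu(\M_t)$ is a submartingale. (It is integrable because
$Y_t\le\prod_j(1+E_j)$.) Thus $\mathbb E[J(Y_n)]\ge\mu([n])$, and \eqref{eq:J2}
gives
\begin{equation}\label{eq:refined}
\EE{(Z^*)^r}\le\frac{e^\gamma}{1-r}\,\big(1-r\mu([n])\big).
\end{equation}
This proves part 1. Next let $d(\M)\equiv\sum_{j\in\M}\mathbb E[E_j\log E_j]\ge0$.
Jensen's inequality under the measure with density $\prod_{j\in\M}E_j$ gives
\begin{equation}\label{eq:jensen}
\mu(\M)\ge\exp\{-(1-r)\,d(\M)\}.
\end{equation}
So the right side of \eqref{eq:refined} is at most $e^\gamma(1+d([n]))$, and part 2
follows as $r\to1$.
\end{proof}

The lower bounds are guided by the cases of equality in \eqref{eq:J1}. At each
height $y$, equality holds at $x=1$ and at one value $x=z(y)\le1/y$, which decreases
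with $y$. The analyst should therefore use e-values that usually rise slightly and
occasionally fall to $z(y)$. She spends mild e-values when $Y$ is low and severe
ones when $Y$ is high, and every fall returns $Y$ to $1$. The constant arises from
the identity
\begin{equation}\label{eq:euler}
\int_\sigma^\infty\frac{e^{-s}}s\,ds=\log\frac1\sigma-\gamma+o(1)
\qquad(\sigma\to0).
\end{equation}
Appendix~\ref{app:lower} carries out this construction.
Appendix~\ref{app:tail} proves part 1 of Theorem~\ref{thm:tail}, and
Appendix~\ref{app:acc} proves Theorem~\ref{thm:acc}.

\section{Comparisons to earlier work}\label{sec:compare}

\subsection{Comparing guarantees}

KR's bounds have been tightened by closed testing \citep{GHS,LMG}, by calibrated
bands for competition statistics \citep{Ebadi}, and by envelopes that approach the
FDP estimate for large rejection sets \citep{MBR}. These works concern sorted,
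pre-ordered or online paths. \citet{FR} improve the online bounds by multiplying
sequential e-values, and \eqref{eq:selbound} with $\delta=0$ is a direct instance of
that idea and of KR's argument. Products along adaptively chosen forward orderings
are studied by \citet{DRBW} and \citet{VW}.

In the backward direction, the closest results we know are those of \citet{LF} and
\citet{DRW}. They control the false discovery rate and the familywise error rate
by comparison with identically distributed coin flips. Part 2 of
Theorem~\ref{thm:acc} is a simple consequence of their way of reasoning: variables
that are i.i.d.\ in the order of removal are also i.i.d.\ in the reverse order.
Theorems~\ref{thm:moment} and~\ref{thm:tail} cover the case in which no common
distribution is available. We are not aware of an earlier counterexample to Ville's
inequality in that case, or of an earlier dimension-free substitute for it.

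\subsection{Comparing proof techniques}

For nonnegative martingales, the $L\log L$ inequality of \citet{Doob} holds with
constant $e/(e-1)\approx1.58$, which is best possible \citep{Gilat}. Since
$e^\gamma$ is larger, products along a backward path violate this inequality as
well as Ville's. In particular, they cannot be covered by extensions that keep
Ville's constant, such as the demi-supermartingale inequality of \citet{Ming}. In
the language of \citet{SSVV}, the map $y\mapsto(1-r)y^r$ calibrates the running
maximum of a test martingale. Theorem~\ref{thm:moment} says that $e^\gamma$ is the
least common divisor that makes all these maps return e-values along backward
paths.

On the logarithmic scale, \eqref{eq:lindley} is the recursion of \citet{Lindley}.
Proving a maximal inequality through a pointwise inequality for a special function
is the method of \citet{Burkholder}. Our contribution is the two special functions
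and the extremal strategy. Part 1 of Theorem~\ref{thm:acc} combines the random
rounding of accumulation functions used by \citet{LB} with a standard passage from
convex comparison to tail bounds, as in \citet{Bentkus}.

\subsection{Comparing assumptions}

Our independence assumption is the one KR use for interactive paths. AdaPT and STAR
also show the analyst the running FDP estimate, which depends on the p-values that
are still masked. Our backward orderings may not use this quantity. For general
e-values some restriction of this kind is needed, because one real number can
encode all the masked values. The restriction concerns only the construction of
the path. Since the bounds are simultaneous, the reported set may be chosen from
the path using all the data.

\section{Conclusion}\label{sec:conclusion}

The direction of an interactive path affects both its quality and the validity of
simultaneous bounds. Under independence, and with the masked values kept hidden,
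the effect on validity is a bounded factor. That factor is exactly $e^\gamma$ in the
moment inequality, and it disappears for one-bit p-values with a common cutoff.

The best constant at a single level remains open within $[e^\gamma,8.8]$. We do not
expect $8.8$ to be optimal, and Remark~\ref{rem:average} does not rule out an analyst
who exceeds $e^\gamma$ by aiming at one level. For the accumulation bound
\eqref{eq:accbound}, the best factor lies in $(1,e]$ and is also open.

\newpage
\begin{center}\textbf{SUPPLEMENTARY MATERIALS}\end{center}
\appendix

\section{Proof of Lemma \ref{lem:J}}\label{app:lemma}

\paragraph{The functions.} Put $\eps\equiv1-r$ and
\[
\ell(v)\equiv r+\eps v,\qquad
\rho(v)\equiv\frac{v^r-v}{1-v}=1-\frac{1-v^r}{1-v},\qquad\rho(1)\equiv\eps .
\]
By concavity of $v^r$, the function $\rho$ is increasing on $[0,\infty)$. Also
$\rho(0)=0$ and $\rho(v)\sim v^r$ as $v\to0$. So the relation
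\begin{equation}\label{eq:yz}
\log y=\int_z^1\frac{\eps}{\ell(v)\rho(v)}\,dv
\end{equation}
is a decreasing bijection between $z\in[0,1]$ and $y\in[1,y_*]$, for some
$y_*<\infty$. Let $z=z(y)$ solve \eqref{eq:yz}, and let $z(y)=0$ for $y>y_*$. Define
\[
K\equiv y_*^r,\qquad\Lambda(y)\equiv\frac r{\ell(z)},\qquad
J(y)\equiv\begin{cases}z^\eps/\ell(z),&y\le y_*,\\[2pt]
\big(1-(y/y_*)^r\big)/r,&y\ge y_*.\end{cases}
\]
These functions are continuous, with $J(1)=1$ and $r\le\Lambda\le1$. For $y<y_*$ we
have $y\,z'(y)=-\ell(z)\rho(z)/\eps$ and
$\frac{d}{dz}(z^\eps/\ell(z))=\eps rz^{-r}(1-z)/\ell(z)^2$. Hence
$yJ'(y)=-r(1-z^\eps)/\ell(z)$, and
\begin{equation}\label{eq:odes}
rJ(y)-yJ'(y)=\Lambda(y),\qquad y\Lambda'(y)=\Lambda(y)\,\rho(z(y)).
\end{equation}
Both identities also hold for $y>y_*$, where $\Lambda=1$.

We will need the inequality
\begin{equation}\label{eq:zsmall}
z(y)\le1/y .
\end{equation}
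It holds because the integrand in \eqref{eq:yz} is at most $1/v$. Indeed, since
$\ell(v)+\eps(1-v)=1$, that claim is equivalent to $v^\eps\le\ell(v)$, which is the
weighted AM--GM inequality.

\paragraph{Proof of \eqref{eq:J1} when $yx\le1$.} We must show that
$1-J(y)x^r+\Lambda(y)(x-1)\ge0$. For $y\ge y_*$ this holds because $J(y)\le0$ and
$\Lambda(y)=1$. For $y<y_*$, multiplying by $\ell(z)$ turns it into
$\eps z+rx\ge z^\eps x^r$, which is again AM--GM.

\paragraph{Proof of \eqref{eq:J1} when $yx\ge1$.} Fix $u\ge1$, and for $y\ge1$ let
$x=u/y$ and
\[
\Phi(y)\equiv J(u)-J(y)x^r+\Lambda(y)(x-1).
\]
By \eqref{eq:odes}, for $y\ne y_*$,
\[
y\Phi'(y)=\Lambda(y)\big[x^r-x-\rho(z(y))(1-x)\big]
=\Lambda(y)(1-x)\big[\rho(x)-\rho(z(y))\big].
\]
By \eqref{eq:zsmall} we have $x\ge1/y\ge z(y)$, so the last bracket is nonnegative.
Therefore $\Phi$ is non-increasing for $y<u$ and non-decreasing for $y>u$. It
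follows that $\Phi(y)\ge\Phi(u)=0$.

\paragraph{Proof of \eqref{eq:J2}.} Equality holds for $y\ge y_*$. For $y<y_*$, the
first identity in \eqref{eq:odes} and $J(y_*)=0$ give
\[
J(y)y^{-r}=\int_y^{y_*}\Lambda(v)v^{-r-1}\,dv\le\frac{y^{-r}-y_*^{-r}}r,
\]
which rearranges to \eqref{eq:J2}.

\paragraph{The size of $K$.} Substitute $v=e^{-s}$ in \eqref{eq:yz} and write
$k(s)\equiv\eps/(e^{\eps s}-1)$. This gives
\[
\log K=\int_0^\infty\frac r{\ell(v)}\,(1-v)\,k(s)\,ds,\qquad
\frac r{\ell(v)}=1-\frac{\eps v}{1-\eps(1-v)}\le1-\eps v-\eps^2v(1-v).
\]
We bound the three resulting integrals. Let $\psi$ be the digamma function, which
satisfies $\psi(1+x)\le\log x+1/(2x)$ for $x>0$. Expanding $k$ as a geometric series,
\[
\int_0^\infty(1-v)k(s)\,ds=\sum_{i\ge1}\Big(\frac1i-\frac1{i+1/\eps}\Big)
=\gamma+\psi(1+1/\eps)\le\gamma+\log\frac1\eps+\frac\eps2 .
\]
Next, use $k(s)\ge1/s-\eps/2$ and
$\int_0^\infty(e^{-as}-e^{-bs})\,ds/s=\log(b/a)$ to get
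\[
\int_0^\infty v(1-v)k(s)\,ds\ge\log2-\frac\eps4,\qquad
\int_0^\infty v(1-v)^2k(s)\,ds\ge\log\frac43-\frac\eps6 .
\]
Since $\log\frac43>\frac14$ and $\log2>\frac23$, we conclude that
\[
\log K\le\gamma+\log\frac1\eps+\eps\Big(\frac12-\log2+\frac16\Big)
\le\gamma+\log\frac1\eps. \tag*{$\square$}
\]

\section{Proof of the upper bound in Theorem \ref{thm:tail}}\label{app:tail}

For $s,z\ge0$, define
\[
\beta(s,z)\equiv\min\Big\{\frac z{1+\min(s,1)},\ \frac12\Big\},\qquad
U(s,z)\equiv\int_0^{\min(s,1)}\frac{v^2}{2(1+v)^2}\,dv+\int_0^z\beta(s,v)\,dv .
\]
Then $U\ge0$, and $U(s,z)\ge\frac34-\log2$ whenever $s\ge1$.

\begin{lemma}\label{lem:U}
The function $U$ has the following properties.
\begin{enumerate}
\item[(a)] If $s\le z$, then $U(z,z)\le U(s,z)$. In particular,
$U(z,z)\le U(0,z)\le z/2$.
\item[(b)] If $z\le s$ and $x\ge0$, then $U(sx,z)\le U(sx,zx)+z\beta(s,z)(1-x)$.
\end{enumerate}
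\end{lemma}

\begin{proof}
(a) The function $U$ does not depend on $s$ for $s\ge1$. For $s<\min(z,1)$,
\[
\frac{\partial U}{\partial s}(s,z)=\frac{s^2-\min\{z,(1+s)/2\}^2}{2(1+s)^2}\le0 .
\]

(b) We may assume $z>0$ and $x\ne1$. Let $\bar\beta$ be the average of
$\beta(sx,\cdot)$ over the interval with endpoints $z$ and $zx$. The claim is that
$\bar\beta\le\beta(s,z)$ when $x<1$, and $\bar\beta\ge\beta(s,z)$ when $x>1$. We use
the identity
\begin{equation}\label{eq:identity}
2(1+s'x)-(1+s')(1+x)=(1-s')(1-x),\qquad s'\equiv\min(s,1).
\end{equation}
If $x<1$, then $\min(sx,1)\ge s'x$, and so
\[
\bar\beta\le\min\Big\{\frac{z(1+x)}{2(1+s'x)},\frac12\Big\}
\le\min\Big\{\frac z{1+s'},\frac12\Big\}=\beta(s,z).
\]
If $x>1$, there are three cases.
\begin{itemize}
\item Suppose $s\ge1$. Then $\beta(sx,\cdot)=\beta(s,\cdot)$, which is
non-decreasing, and the claim follows.
\item Suppose $sx\le1$. Every $v\le zx$ satisfies $v/(1+sx)\le sx/(1+sx)\le1/2$.
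Hence $\bar\beta=z(1+x)/(2(1+sx))$, which is at least $z/(1+s)$ by
\eqref{eq:identity}.
\item Suppose $s<1<sx$. Then $\bar\beta$ is the average of $\beta(1,\cdot)$ over
$[z,zx]$. This is at least its average over $[z,z/s]$, which is covered by the
previous case with $x=1/s$.\qedhere
\end{itemize}
\end{proof}

As before, assume that all means equal one. Let
$U_t\equiv U(\alpha Y_tZ_t,\alpha Z_t)$. Fix $t\ge1$, and put $z=\alpha Z_t$,
$s=Y_{t-1}z\ge z$ and $x=E_{j_t}$. Then $U_{t-1}=U(sx,zx)$, and Lemma~\ref{lem:U}
gives
\[
U_t=U(\max(sx,z),z)\le U(sx,z)\le U_{t-1}+z\beta(s,z)(1-x).
\]
Given $\F_{t-1}$, the variable $x$ has mean one and is independent of $(s,z)$. The
last term is integrable and so has mean zero. Thus
$\mathbb E[U_t]\le\mathbb E[U_{t-1}]$. Since $U_n=U(\alpha Z^*,\alpha)$ and
$U_0=U(\alpha Z_0,\alpha Z_0)$,
\[
\Big(\frac34-\log2\Big)\PP{Z^*\ge1/\alpha}\le\EE{U_n}\le\EE{U_0}
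\le\frac\alpha2\,\EE{Z_0}=\frac\alpha2. \tag*{$\square$}
\]

\section{Proofs of the lower bounds in Theorems \ref{thm:moment} and
\ref{thm:tail}}\label{app:lower}

All p-values in this section are uniform. Call $p_j$ \emph{small} if
$p_j\le\lambda_j$, and \emph{large} otherwise. For $z\in[0,1)$, the cutoff
$\lambda=(1-z)/(e^\theta-z)$ makes the e-value \eqref{eq:twopoint} equal to
$e^\theta$ for a small p-value and to $z$ for a large one.

We allow the limiting case $z=0$, where the weight is infinite. This is harmless.
Each example will have finitely many hypotheses, and its ordering will depend only
on which revealed p-values are small. The probabilities of these finitely many
outcomes, the values of $Z^*$ and the quantities $\mathbb E[E_j\log E_j]$ are
continuous in $z$. So the strict inequalities that we obtain persist when $z=0$ is
replaced by a sufficiently small positive number.

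\paragraph{Step 1: one cycle.} Fix $0<\sigma<\tau$. Let $s(\cdot)$ solve
\[
s'(v)=\frac{s(v)}{1-e^{-s(v)}},\qquad s(0)=\sigma,
\]
and define $L$ by $s(L)=\tau$. Since $s'\ge1$, we have $s(v)\ge v$. For an integer
$N$, let $\theta=L/N$. There are $N+1$ types of hypotheses, with
\[
z_i=e^{-s(i\theta)}\quad(0\le i<N),\qquad z_N=0,\qquad
\lambda_i=\frac{1-z_i}{e^\theta-z_i}.
\]
Let $d_i$ be the value of $\mathbb E[E\log E]$ for type $i$, so that $d_N=\theta$.

Suppose for now that the supply of each type is unlimited. A \emph{cycle} starts
with $Y=1$. After $i$ small p-values in the cycle, the analyst removes a hypothesis
of type $\min(i,N)$. The cycle ends with the first large p-value. If this comes at
time $t$, after $i$ small ones, then
$Y_{t-1}E_{j_t}=e^{i\theta}z_{\min(i,N)}\le1$. So $Y_t=1$, and successive cycles are
i.i.d. Define the \emph{gain} of the cycle as
$\Delta\equiv1-Y_{t-1}E_{j_t}\in[0,1]$. Define its \emph{cost} $D$ as the sum of the
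$d_i$ over the hypotheses that it removes.

Let $a_i\equiv\prod_{l<i}\lambda_l$ and
$q_i\equiv e^{i\theta}a_i=\prod_{l<i}\big(1-(1-\lambda_l)z_l\big)$. Then
\[
\EE\Delta=1-\sum_{i<N}q_i(1-\lambda_i)z_i=q_N,\qquad
\EE D=\sum_{i<N}a_id_i+a_N\frac\theta{1-e^{-\theta}} .
\]
Let $N\to\infty$ with $\sigma,\tau$ fixed. Uniformly in $i<N$,
\[
1-\lambda_i=\frac\theta{1-z_i}+O(\theta^2),\qquad
d_i=\frac{\theta\,(1-z_i+z_i\log z_i)}{1-z_i}+O(\theta^2).
\]
The resulting Riemann sums are evaluated with the substitution
$dv/(1-e^{-s})=ds/s$. We find that $a_i-\sigma/s(i\theta)\to0$ uniformly in
$i\le N$, and that
\begin{align*}
\EE\Delta&\to\exp\Big(-\int_\sigma^\tau\frac{e^{-s}}s\,ds\Big),\\
\EE D&\to\sigma\int_\sigma^\tau\frac{1-e^{-s}-se^{-s}}{s^2}\,ds+\frac\sigma\tau
=1-e^{-\sigma}+\frac{\sigma e^{-\tau}}\tau .
\end{align*}
The last integrand has antiderivative $-(1-e^{-s})/s$. Now let $\tau\to\infty$ and
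then $\sigma\to0$. By \eqref{eq:euler}, the ratio of the two limits tends to
$e^\gamma$. Hence, given any $C'<e^\gamma$, we can fix $\sigma$, $\tau$ and $N$, with
$\theta$ as small as we wish, so that
\begin{equation}\label{eq:ratio}
\EE\Delta/\EE D>C'.
\end{equation}

\paragraph{Step 2: a finite supply.} Let $\nu_i$ be the expected number of
hypotheses of type $i$ used in a cycle. For a large integer $m$, take
$\lceil m\nu_i+m^{2/3}\rceil$ hypotheses of each type $i$. Then
$d([n])=m\,\mathbb E[D]+O(m^{2/3})$. The analyst runs $m$ cycles, stopping early if
she needs a type that has run out. She then removes the remaining hypotheses in
index order.

Couple this process with the unlimited one, whose cycles have gains $\Delta_c$ and
costs $D_c$. Let $\Omega_m$ be the event that the supply lasts for $m$ cycles. The
numbers used in a cycle have finite variances, so $\Pr\{\Omega_m\}\to1$ by
Chebyshev's inequality.

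Let $r\in(0,1]$. By \eqref{eq:lindley} and the inequality $1-x^r\ge r(1-x)$,
\[
(Y_tZ_t)^r-(Y_{t-1}Z_{t-1})^r=\big(1-(Y_{t-1}E_{j_t})^r\big)_+Z_t^r
\ge r\,(1-Y_{t-1}E_{j_t})_+Z_t^r .
\]
Sum over $t$, and use $\mathbb E[Z_t^r\mid\F_t]=\mu(\M_t)$ together with
\eqref{eq:jensen}. Keeping only the terms at the ends of cycles, we get
\begin{equation}\label{eq:lower}
\EE{(Z^*)^r}\ge r\,\EE{I(\Omega_m)\sum_{c=1}^m\Delta_c
\exp\big\{-(1-r)\big(d([n])-D_1-\dots-D_c\big)\big\}} .
\end{equation}

\paragraph{Step 3: sharpness in Theorem \ref{thm:moment}.} With $r=1$,
\eqref{eq:lower} gives $\mathbb E[Z^*]\ge m\,\mathbb E[\Delta]-o(m)$. By
\eqref{eq:ratio}, this exceeds $C'(1+d([n]))$ for large $m$, which settles part 2.

For part 1, fix $T>0$ and take $1-r=T/(m\,\mathbb E[D])$. By the strong law of large
numbers, almost surely the exponent in \eqref{eq:lower} equals $-T(1-c/m)+o(1)$
uniformly in $c\le m$. By Chebyshev's inequality,
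$m^{-1}\sum_{c\le m}\Delta_ce^{-T(1-c/m)}$ tends in probability to
$\mathbb E[\Delta](1-e^{-T})/T$. Fatou's lemma now gives
\[
\liminf_{m\to\infty}\ (1-r)\,\EE{(Z^*)^r}\ge\frac{\EE\Delta}{\EE D}\,(1-e^{-T}).
\]
Taking $T$ and then $m$ large, we obtain an example with
\begin{equation}\label{eq:example}
(1-r)\,\EE{(Z^*)^r}>C'.
\end{equation}

\paragraph{Step 4: part 2 of Theorem \ref{thm:tail}.} We may assume $C\ge1$. Choose
$C'\in(C,e^\gamma)$ and an example satisfying \eqref{eq:example}, with $\theta$ so
small that $C'e^{-\theta}>C$. If $\Pr\{Z^*>b\}\le C'/b$ held for all $b\ge1$, then
\[
(1-r)\EE{(Z^*)^r}=(1-r)\Big(1+r\int_1^\infty b^{r-1}\PP{Z^*>b}\,db\Big)
\le1-r+rC'\le C',
\]
contrary to \eqref{eq:example}. So there is some $b\ge1$ with $\Pr\{Z^*>b\}>C'/b$.

Given $\alpha\le1/b$, let $l\ge0$ be the least integer with
$be^{l\theta}\ge1/\alpha$. Add $l$ hypotheses of type $N$, to be removed last. With
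probability $e^{-l\theta}$, independently of the rest, all their p-values are small.
In that case every earlier product $Z_t$ is multiplied by $e^{l\theta}$. The new
maximum therefore exceeds $1/\alpha$ with probability greater than
$C'/(be^{l\theta})\ge C'e^{-\theta}\alpha>C\alpha$. \hfill$\square$

\section{Proof of Theorem \ref{thm:acc}}\label{app:acc}

\paragraph{Parts 1 and 2.} Condition on the initial information and on the non-null
p-values. Write $c=c(\alpha)$ and $\theta=\log(1/\alpha)/(ac)$. If
\eqref{eq:accbound} fails, then
\[
W\equiv\max_{0\le k\le n}\ \sum_{i\le k,\ \pi(i)\in\Hn}
\theta\big(1-c\,h(p_{\pi(i)})\big)>\log\frac1\alpha .
\]
For a null $j$, let $m_j\ge1$ be the conditional mean of $h(p_j)$. Using independent
uniform variables $U_j$ that the analyst does not see, define
$\xi_j\equiv B\cdot I\big(U_j<h(p_j)/(Bm_j)\big)$. Let $W'$ be defined like $W$, with
$\xi_j$ in place of $h(p_j)$.

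Whichever null is removed next, its $\xi_j$ equals $B$ with probability $1/B$, given
the p-values and uniforms of the hypotheses removed before it. So the $\xi_j$ are
i.i.d.\ in the order of removal. The number of nulls is fixed, so they are also
i.i.d.\ in the order of the path. The definition of $c$ gives
$\mathbb E[e^{\theta(1-c\xi_j)}]=1$. Ville's inequality then yields
$\Pr\{W'\ge v\}\le e^{-v}$ for all real $v$.

If $h$ takes only the values $0$ and $B$, then $\xi_j\le h(p_j)$. Hence $W\le W'$,
which proves the first claim of part 2. For $\overline V^0_{\rm sel}$ with common
cutoff $\lambda$, construct $\xi_j$ from $h(p)=I(p>\lambda)/(1-\lambda)$. In
\eqref{eq:twopoint}, treat $p_j$ as large only when $\xi_j>0$. This can only increase
the null e-values, and it makes them i.i.d.\ with mean one along the path. Ville's
inequality again applies.

For general $h$, the ordering is a function of $p=(p_1,\dots,p_n)$, and
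$\mathbb E[\xi_j\mid p]\le h(p_j)$. So $W\le\mathbb E[W'\mid p]$. With
$v=\log(1/\alpha)-1$, the inequalities of Markov and Jensen give
\[
\PP{W>\log(1/\alpha)}\le\EE{(W-v)_+}\le\EE{(W'-v)_+}\le e^{-v}=e\alpha .
\]

\paragraph{Part 3: the model.} Fix an integer $u\ge2$ and put $\eta=(u-1)/(2u-1)$.
Let $h$ equal $0$ on $[0,\frac14+\frac\eta2]$, equal $2-1/u$ on
$(\frac14+\frac\eta2,\frac34]$, and equal $2$ on $(\frac34,1]$. Then $h$ has integral
one, and $\int_0^p(h-1)$ equals $-\frac14$ at both $p=\frac14$ and $p=\frac34$. The
mask therefore reveals whether $p\in(\frac14,\frac34)$. Call the hypothesis
\emph{special} in that case, and \emph{ordinary} otherwise.

Let all hypotheses be null, with uniform p-values. Given the masks, the increments
$X_j\equiv1-u\,h(p_j)$ are independent, with distributions
\[
\text{ordinary: }X=\begin{cases}1&\text{w.p. }1/2,\\-(2u-1)&\text{w.p. }1/2,\end{cases}
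\qquad
\text{special: }X=\begin{cases}1&\text{w.p. }\eta,\\-(2u-2)&\text{w.p. }1-\eta.\end{cases}
\]
Let $\zeta\in(\frac12,1)$ solve $2\zeta=1+\zeta^{2u}$. Then
$\mathbb E[\zeta^{-X}]=1$ for an ordinary increment. A walk with ordinary increments
has negative drift and rises by unit steps. By optional stopping, it ever rises by
$i\ge0$ with probability $\zeta^i$. Also, $\zeta$ decreases to $1/2$ as $u\to\infty$.

With $a=1$ and $B=2$, we have $c(\alpha)=\log(1/\alpha)/\log(2/(1+\alpha^2))$. This is
strictly decreasing in $\alpha$, because the denominator is a strictly concave
function of $\log(1/\alpha)$ that vanishes at zero. Moreover, $c(\zeta^u)=u$. So for
every $\alpha>\zeta^u$, the bound \eqref{eq:accbound} fails on the event
\[
A\equiv\Big\{\sum_{i\le k}X_{\pi(i)}\ge u\text{ for some }k\Big\}.
\]
Since $\zeta^u\to0$, it is enough to find, for all large $u$, backward orderings with
$\liminf_{n\to\infty}\Pr\{A\}>\zeta^u$.

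\paragraph{Part 3: a baseline ordering.} Remove all special hypotheses but one, and
disregard any crossings that involve them. Then remove ordinary hypotheses until $u$
remain, then the special one, and then the last $u$ ordinary ones. This is possible
with probability tending to one. Read from its beginning, the path has $u$ ordinary
increments, one special increment, and a further number of ordinary increments that
tends to infinity with $n$.

Let $S$ be the sum of the first $u$ increments. With probability $2^{-u}$ we have
$S=u$. Otherwise $S\le u-1$, and the limiting probability of a later crossing is
$\kappa\zeta^{u-S}$, where $\kappa\equiv\eta/\zeta+(1-\eta)\zeta^{2u-2}$. Since
$\mathbb E[\zeta^{u-S}]=\zeta^u$, the crossing probability tends to
\begin{equation}\label{eq:baseline}
2^{-u}+\kappa(\zeta^u-2^{-u})=\zeta^u-(1-\kappa)(\zeta^u-2^{-u}).
\end{equation}

\paragraph{Part 3: one adaptive swap.} Once the surplus special hypotheses are gone,
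start from $Q=0$ and update $Q\leftarrow\max(0,Q+X_j)$ at each removal. As in
\eqref{eq:lindley}, a crossing occurs exactly when the final value of $Q$ is at least
$u$. Just before the special hypothesis is due, $Q=2u-2$ with limiting probability
$\zeta^{2u-2}(1-\zeta)$. In that event only, remove one ordinary hypothesis ahead of
the special one. The value of $Q$ after these two removals is as follows.
\begin{center}
\begin{tabular}{c|cccc}
(special, ordinary) & (up, up) & (up, down) & (down, up) & (down, down)\\ \hline
baseline & $2u$ & $0$ & $1$ & $0$\\
swapped & $2u$ & $1$ & $1$ & $0$
\end{tabular}
\end{center}
There are $u-1$ ordinary hypotheses left. They cannot carry $Q$ from $0$ to $u$, and
they carry it from $1$ to $u$ with probability $2^{-(u-1)}$. So the swap adds
\[
\zeta^{2u-2}(1-\zeta)\cdot\frac\eta2\cdot2^{-(u-1)}=(1+o(1))\,2^{-u}\zeta^{2u}
\]
to \eqref{eq:baseline}, where $o(1)$ refers to $u\to\infty$. On the other hand,
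\[
1-\kappa=\frac1{2u-1}+O(\zeta^{2u}),\qquad
\zeta^u-2^{-u}=2^{-u}\big((1+\zeta^{2u})^u-1\big)=(1+o(1))\,u\,2^{-u}\zeta^{2u}.
\]
The deficit in \eqref{eq:baseline} is therefore $(\frac12+o(1))\,2^{-u}\zeta^{2u}$.
For large $u$ the gain exceeds the deficit, which completes the proof.
\hfill$\square$

\end{document}
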